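# Tensor Completion using Subcritical Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Known polynomial-time methods for completing a noisy low-rank $d\times d\times d$ tensor use about $d^{3/2}$ uniformly sampled entries. Li and Ng showed that nearly linearly many entries suffice when a side matrix gives an accurate estimate of the subspace $U^*$ along one mode. We ask whether the side matrix has to reveal this subspace at all, and show that it does not.

Let the side matrix have $\alpha d$ independent Gaussian columns with covariance $I+\beta U^*U^{*\top}$. When $\alpha\beta^2<1$, its leading singular vectors are asymptotically orthogonal to $U^*$. We complete the tensor in polynomial time from $d\,\mathrm{polylog}\,d$ noisy entries whenever $\alpha\beta^2>1/\nu$, where $\nu$ is a kurtosis of the rows of $U^*$. This requires a nondegeneracy condition that is automatic in rank one and generic in Tucker rank $(r,r,r)$. Every $r$-dimensional subspace has $\nu\ge r$, and a random one has $\nu\to r+2$. For $\alpha\beta^2<1/\nu$ we prove a low-degree lower bound of order $d^{3/2}$. Within the low-degree framework, the sample exponent therefore jumps from $3/2$ to $1$ at $\alpha\beta^2\nu=1$.

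## 1 Introduction

A $d\times d\times d$ tensor of bounded Tucker rank has $O(d)$ degrees of freedom. Polynomial-time guarantees for estimating it from noisy, uniformly sampled entries require about $d^{3/2}$ observations [4, 17, 25]. Barak and Moitra [4] related this gap to the hardness of random 3-XOR.

Side information can remove the gap. Yu and Xi [26] use $d^{1+\varepsilon}$ entries, given weight vectors correlated with the latent factors. Ibriga and Sun [10] factor the tensor jointly with a covariate matrix, which improves estimation along the shared mode but still uses about $d^{3/2}$ entries. Li and Ng [12] extract a subspace from the covariate matrix and solve a matrix regression problem. Their method, TCSI, uses $O(d\log d)$ entries if the extracted subspace is close to the true one.

Both of the nearly linear guarantees assume that the side information, by itself, produces directions correlated with the factors. A noisy covariate matrix does so only above the Baik–Ben Arous–Péché (BBP) threshold [1]. Below that threshold its leading singular vectors are asymptotically orthogonal to the signal [7]. If the factor is uniformly random, no test can even distinguish the matrix from pure noise with vanishing error [19]. We call such a matrix *subcritical*, and ask:

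> Can a subcritical side matrix close the computational gap in tensor completion? If so, how weak can it be?

Work on fully observed tensors suggests a negative answer. Montanari and Richard [16] initialize tensor PCA with the leading eigenvector of a side matrix, which is informative only above the BBP threshold. Tabanelli et al. [22] study a matrix and a dense Gaussian tensor that share one factor. There, the uninformative fixed point of approximate message passing becomes unstable exactly at the matrix's own threshold, whatever the parameters of the tensor channel. We show that completion behaves differently.

### 1.1 Our Contributions

Let the side matrix have $\alpha d$ columns with covariance $I+\beta U^*U^{*\top}$, so that the BBP threshold is $\alpha\beta^2=1$. Let $u_1,\dots,u_d\in\mathbb R^r$ be the rows of $\sqrt d\,U^*$. We identify the threshold for completion as
$$\alpha\beta^2\nu=1,\qquad \nu=\max_{\|X\|_F=1}\frac1d\sum_{i=1}^d(u_i^\top Xu_i)^2 .$$
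Above it, a polynomial-time algorithm attains vanishing relative error from $\widetilde O(d)$ entries (Theorem 1). Below it, low-degree tests fail up to order $d^{3/2}$ (Theorem 2).

For random factors, $\nu\to r+2$. In the range $1/(r+2)<\alpha\beta^2<1$, the side matrix alone cannot be reliably told from noise, and $\widetilde O(d)$ entries alone are hard for low-degree methods. Together they give an efficient, consistent estimator. Table 1 compares the guarantees.

| Method | Side information | Sample size |
|---|---|---|
| Power iteration [25] | none | $\widetilde O(d^{3/2})$ |
| COSTCO [10] | covariate matrix | $\widetilde O(d^{3/2})$ |
| Yu and Xi [26] | a correlated vector for each mode | $d^{1+\varepsilon}$ |
| TCSI [12] | accurate subspace, which needs $\alpha\beta^2>1$ | $O(d\log d)$ |
| **Theorem 1** | $\alpha\beta^2>1/(r+2)$ | $\widetilde O(d)$ |
| **Theorem 2** (low-degree lower bound) | $\alpha\beta^2<1/(r+2)$ | $\widetilde\Omega(d^{3/2})$ |

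*Table 1. Bounded rank and noise level, with logarithmic factors hidden by tildes. The last two rows are specialized to random factors. The structural assumptions differ between the rows.*

The algorithm begins with the tensor. The squared entries have positive mean, and $\widetilde O(d)$ of them suffice to estimate the rows $u_i$ up to sign. The side matrix then only has to supply the signs, and this problem has a lower threshold than PCA.

Several ingredients have precedents.

- For $r=1$ and exactly known $|u_i|$, the sign problem is PCA with heteroscedastic noise, whose threshold is known [6, 28]. Related spectral methods for block variance profiles appear in [15, 20], and low-degree bounds in [9].
- For $r=1$ and $\beta=-1$, the sign problem is phase retrieval with an orthogonal design. Our constant agrees with the weak recovery threshold of Maillard et al. [14].
- Contracting the observed tensor against a weight vector is the basic step of Yu and Xi [26].
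- Two correlated subcritical *matrices* are known to help each other [13].

What is new here is that sparse tensor entries move the side matrix's threshold, together with the exact factor $\nu$ and a lower bound for the two sources jointly. This requires a spectral result (Theorem 4) that allows inexact vector-valued weights, either sign of $\beta$, and no block structure. Its proof adapts the barrier method [5], the regularizing shifts of Chafaï and Tikhomirov [8], and the idea of following a resolvent along a characteristic [23]. The lower bound builds on the low-degree calculation for spiked Wishart matrices in [2, 3].

### 1.2 Organization of the Paper

Section 2 fixes notation. Section 3 gives the model and the algorithm, and Section 4 states and discusses the results. The appendices contain the proofs. The paper is theoretical and reports no experiments.

## 2 Notations and Preliminaries

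We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\odot$ for the entrywise product, and $\preceq$ for the positive semidefinite order. The all-ones vector is $\mathbf 1$, and $\mathsf{SVD}_k(M)$ is a best rank-$k$ approximation of $M$. The contractions of a third-order tensor $\mathcal A$ with a vector $a$ are the matrices
$$\mathcal A_1(a)=\Big(\sum_i a_i\mathcal A_{ijk}\Big)_{j,k},\quad \mathcal A_2(a)=\Big(\sum_j a_j\mathcal A_{ijk}\Big)_{i,k},\quad \mathcal A_3(a)=\Big(\sum_k a_k\mathcal A_{ijk}\Big)_{i,j}.$$

An integer $K$ and a margin $\varepsilon\in(0,1)$ are fixed, and $d\to\infty$. Unless stated otherwise, the constants $c,C>0$ and the $O(\cdot)$ and $o(\cdot)$ bounds depend only on $K$ and $\varepsilon$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

## 3 Problem Formulation

The unknown tensor is
$$\mathcal T^*=d^{3/2}\,\mathcal C\times_1U^*\times_2V^*\times_3W^*,\qquad \mathcal C\in\mathbb R^{r\times r_2\times r_3},\quad \|\mathcal C\|_F=1,$$
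where $U^*,V^*,W^*$ have $d$ rows and orthonormal columns. Let $u_i,v_j,w_k$ be the rows of $U=\sqrt d\,U^*$, $\sqrt d\,V^*$ and $\sqrt d\,W^*$. Then $\mathcal T^*_{ijk}=\langle\mathcal C,u_i\otimes v_j\otimes w_k\rangle$, and the entries have mean square one. We observe
$$y_\ell=\mathcal T^*_{\omega_\ell}+\xi_\ell,\qquad \omega_\ell=(i_\ell,j_\ell,k_\ell)\sim\mathrm{Unif}([d]^3),\qquad \ell=1,\dots,n,\tag{1}$$
with all locations and noise variables independent.

### 3.1 Kurtosis of a Subspace

For $Z\in\mathbb R^{d\times r}$ with rows $z_i$, define
$$\nu(Z,U)=\Big\|\frac1d\sum_i z_iz_i^\top\otimes u_iu_i^\top\Big\|=\frac1d\big\|(ZZ^\top)\odot(UU^\top)\big\|.\tag{2}$$
The two expressions agree because they come from the two Gram matrices of the vectors $z_i\otimes u_i$. The *kurtosis* of $U^*$ is $\nu=\nu(U,U)$, the quantity in Section 1.1. Taking $X=I/\sqrt r$ there gives $\nu\ge r$. For $r=1$ we have $\nu=d^{-1}\sum_iu_i^4$.

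### 3.2 Tensor Completion with a Side Matrix

Independently of (1), we observe $M_s=[g_1,\dots,g_m]\in\mathbb R^{d\times m}$, where
$$g_1,\dots,g_m\overset{\text{i.i.d.}}{\sim}N(0,I+\beta P),\qquad P=U^*U^{*\top},\qquad \alpha=m/d .\tag{3}$$
Positive $\beta$ describes noisy covariates. The value $\beta=-1$ describes a large subspace known to contain $U^*$. Both cases are discussed in Section 4.

### 3.3 Algorithm

Split the observations into four batches of size $n_0=\lfloor n/4\rfloor$. For a unit vector $a$, let $\bar a$ be $a$ with every entry of modulus above $\sqrt{n_0}/d$ set to zero. From one batch we form
$$\mathsf{Con}_1(a)=\mathsf{SVD}_{K^2+1}\Big(\frac{d^{3/2}}{n_0}\sum_\ell y_\ell\,\bar a_{i_\ell}\,e_{j_\ell}e_{k_\ell}^\top\Big).$$
Define $\mathsf{Con}_3(a)$ in the same way with $\bar a_{k_\ell}e_{i_\ell}e_{j_\ell}^\top$. Define $\mathsf{Con}^{\rm sq}_3(a)$ by also replacing $y_\ell$ with $y_\ell^2$.

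The following procedure needs only a bounded list of vectors, one of which is correlated with $U^*$.

> **Algorithm 1. Completion from a list of unit vectors $a_1,\dots,a_p$.**
> 1. Using batch 2, compute $\mathsf{Con}_1(a_1),\dots,\mathsf{Con}_1(a_p)$. Let $f_1,\dots,f_q$ be an orthonormal basis of the sum of their row spaces.
> 2. Using batch 3, compute the top $r$ left singular vectors $\hat a_1,\dots,\hat a_r$ of $[\mathsf{Con}_3(f_1),\dots,\mathsf{Con}_3(f_q)]$.
> 3. Using batch 4, output $\widehat{\mathcal T}=d^{3/2}\sum_{l\le r}\hat a_l\otimes\mathsf{Con}_1(\hat a_l)$.

### 3.4 Initialization below the BBP Threshold

We produce the list in two stages. The first uses only the tensor and has a small constant parameter $\eta$. An array $\Lambda=(\Lambda_i)_{i\le d}$ of symmetric $r\times r$ matrices is given the norm $|\Lambda|=(d^{-1}\sum_i\|\Lambda_i\|_F^2)^{1/2}$.

> **Algorithm 2. Rows up to sign.**
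> 1. Using batch 1, let $\mathbb L\subset\mathbb R^d$ be the span of $\mathbf 1$ and the columns of $\mathsf{Con}_3^{\rm sq}(\mathbf 1/\sqrt d)$.
> 2. Take an $\eta$-net of the arrays $\Lambda$ such that $|\Lambda|\le2K$ and each of the vectors $((\Lambda_i)_{ll'})_{i\le d}$ lies in $\mathbb L$.
> 3. For each net point, let $z_i$ minimize $\|\Lambda_i-zz^\top\|_F$ over $\|z\|\le1/\eta$, and let $Z$ have rows $z_i$. If $Z$ has rank $r$, output the candidate $Z(Z^\top Z/d)^{-1/2}$.

The arrays in step 2 lie in a space of bounded dimension, so the net has bounded size. In step 3, $z_i$ is a multiple of the top eigenvector of $\Lambda_i$.

The second stage reweights the side matrix. For a candidate $Z$ and a number $b>-1$, set
$$H_t=I+\frac{bt}{d}\,\mathrm{diag}(\|z_i\|^2)-\frac{b}{1+b}\Big(\frac1d\sum_{l\le t}g_lg_l^\top\Big)\odot(ZZ^\top),\qquad 0\le t\le m.\tag{4}$$

> **Algorithm 3. Signs from the side matrix.** For each candidate $Z$:
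> 1. Put $b=\mathrm{sign}(\beta)\,[(1+\varepsilon/2)\,\alpha\,\nu(Z,Z)]^{-1/2}$. Skip $Z$ if $b\le-1$.
> 2. Minimize $x^\top H_tx$ over $t\le m$ and unit vectors $x$.
> 3. Add the nonzero columns of $\mathrm{diag}(x)Z$, normalized, to the list for Algorithm 1.

Heuristically, if $z_i=\pm u_i$, the entrywise product in (4) multiplies the signal by $\nu$ and the effective noise by only $\sqrt\nu$.

The full method runs Algorithms 2, 3 and 1 in that order. It uses $r$, $K$, $\varepsilon$ and the sign of $\beta$, and it solves $O(d)$ eigenvalue problems of size $O(d)$. The hidden constant grows rapidly with the rank.

## 4 Theoretical Guarantees

**Assumption 1.** We have $r,r_2,r_3\le K$, $\alpha\in[1/K,K]$ and $\beta\in[-1,K]$. The rows satisfy $d^{-1}\sum_i\exp(\|u_i\|^2/K)\le2$, and likewise for $v_j$ and $w_k$. The noise is i.i.d. with $\mathbb E e^{s\xi_\ell}\le e^{s^2\sigma^2/2}$ for all real $s$.

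The row condition covers both factors of bounded incoherence and random factors. It implies $d^{-1}\sum_i\|u_i\|^4\le4K^2$ and $\max_i\|u_i\|^2\le K\log(2d)$.

**Assumption 2.** The matrices $G_j=\mathcal C_2(v_j)\mathcal C_2(v_j)^\top$ satisfy $d^{-1}\sum_j\langle X,G_j\rangle^2\ge\|X\|_F^2/K$ for every symmetric $X\in\mathbb R^{r\times r}$.

This says that the Gram matrices of the mode-2 slices span the symmetric matrices in a well-conditioned way. It always holds for $r=1$, since the $G_j$ are then scalars with mean one.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and take $\eta$ to be a sufficiently small constant. Assume:*

1. *Strength of side information: $\alpha\beta^2\nu\ge1+\varepsilon$.*
2. *Sample size: $C(1+\sigma^4)\,d\log^8d\le n\le d^3$.*

*Then w.h.p. the output of the method satisfies*
$$\frac1{d^3}\|\widehat{\mathcal T}-\mathcal T^*\|_F^2\le C(1+\sigma^2)\frac{d\log^5d}{n}.$$

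For the converse, fix a tensor $\mathcal T^0$ satisfying Assumption 1, and let the noise be $N(0,\sigma^2)$ with $\sigma>0$. We compare two distributions.

- Under $\mathbb P$, the tensor $\mathcal T^*$ is obtained by multiplying the $3d$ factor rows of $\mathcal T^0$ by independent uniform signs. The data follow (1) and (3).
- Under $\mathbb Q$, we observe $y_\ell=\pm\mathcal T^0_{\omega_\ell}+\xi_\ell$ with a fresh uniform sign for each $\ell$. The side matrix is independent standard Gaussian noise.

Sign changes preserve $\nu$ and both assumptions. Let $\mathcal F_D$ be the linear span of the products $f_1f_2$, where $f_1\in L^2(\mathbb Q)$ depends on at most $D$ of the pairs $(\omega_\ell,y_\ell)$, and $f_2$ is a polynomial in $M_s$ of degree at most $\varepsilon m/4$. These functions may depend on $\mathcal T^0$.

**Theorem 2.** *Let $D\ge1$. If $\alpha\beta^2\nu\le1-\varepsilon$ and $n\le c(1+\sigma^2)d^{3/2}/\sqrt D$, then*
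$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le C\sqrt{\mathrm{Var}_{\mathbb Q}f}\qquad\text{for all } f\in\mathcal F_D .$$
*If moreover $|\beta|<1$ and $\alpha\nu\log\frac1{1-\beta^2}\le1-\varepsilon$, the same holds with $f_2$ any square-integrable function of $M_s$.*

*On the other hand, consider any estimator that achieves $d^{-3}\|\widehat{\mathcal T}-\mathcal T^*\|_F^2\le1-\varepsilon$ w.h.p. under $\mathbb P$. With $\lceil(1+\sigma^2)d\rceil$ further entries and polynomial overhead, it yields a test between $\mathbb P$ and $\mathbb Q$ with vanishing error.*

***Meaning of the lower bound.*** Theorem 2 is an unconditional statement about $\mathcal F_D$. Reading it as hardness for all efficient algorithms relies on the low-degree heuristic [11], which we do not prove. That heuristic misses algebraic methods for noiseless data, such as Gaussian elimination at $\sigma=0$ and lattice reduction [27] at $\beta=-1$. At $\beta=-1$ the theorem is therefore evidence only against methods that tolerate noise.

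***Random factors.*** For symmetric $X$, let $\Psi(X)=\sum_{l,l'}X_{ll'}\,\mathcal C_1(e_l)\mathcal C_1(e_{l'})^\top$.

**Proposition 1.** *If $r\le r_2$, then $\Psi$ is injective for almost every core. Fix such a core, and let $U^*,V^*,W^*$ be independent and uniformly distributed. For large enough $K$, w.h.p. the row condition and Assumption 2 hold. Moreover $\nu\to r+2$ in probability.*

Theorems 1 and 2 then meet at $\alpha\beta^2=1/(r+2)$. The sign changes in Theorem 2 do not alter the law of these factors.

*Example 1: Noisy covariates.* The simulations of Li and Ng use $M_s=U^*B+E_s$, where $B$ and $E_s$ have independent $N(0,1)$ and $N(0,\sigma_s^2)$ entries. Dividing by $\sigma_s$ gives (3) with $\beta=\sigma_s^{-2}$. If $m\le(1-\varepsilon)d\sigma_s^4$, the subspace extracted by the SVD is asymptotically orthogonal to $U^*$. Every estimator confined to that subspace, including TCSI, then has relative error at least $1-o(1)$. For random factors, Theorem 1 needs only
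$$m\ge(1+\varepsilon)\frac{d\sigma_s^4}{r+2}.$$

*Example 2: A very large subspace.* Suppose we are given a uniformly random subspace $\mathbb S$ of dimension $d-m$ that contains $U^*$. Let $O$ be a uniformly random orthonormal basis of $\mathbb S^\perp$, and let $W$ be an independent $m\times m$ Wishart matrix with $d-r$ degrees of freedom. By the polar decomposition of a Gaussian matrix, $OW^{1/2}$ has law (3) with $\beta=-1$. For random factors, $\widetilde O(d)$ entries therefore suffice as soon as
$$\dim\mathbb S\le\Big(\frac{r+1}{r+2}-\varepsilon\Big)d .$$
In rank one, the side subspace may have nearly two thirds of the ambient dimension.

***Remarks on the conditions.*** Some condition like Assumption 2 is needed. If $\mathcal T^*$ consists of two rank-one blocks on disjoint index sets, the data split into two separate problems, and $\nu$ reflects only the easier one. Orthogonal CP tensors of rank at least two violate Assumption 2, and we do not determine their threshold. We also do not claim that the logarithms or the dependence on $\sigma$ in Theorem 1 are optimal. When a sufficiently accurate subspace is available, the bound for TCSI is better in both respects.

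Theorem 1 is a consequence of the next three results.

### 4.1 Initialization

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $\eta\le c$, and $C_\eta(1+\sigma^4)d\log^8d\le n\le d^3$. Algorithm 2 outputs at most $C_\eta$ candidates. W.h.p. one of them satisfies*
$$Z^\top Z=dI,\qquad\max_i\|z_i\|\le2/\eta,\qquad \frac1d\sum_i\|z_iz_i^\top-u_iu_i^\top\|_F^2\le C\eta^2 .$$
*Here $c$ and $C$ depend only on $K$.*

**Theorem 4.** *Suppose Assumption 1 holds. Let $Z\in\mathbb R^{d\times r}$ be deterministic, with $Z^\top Z=dI$ and $\max_i\|z_i\|\le L$. Let $b$ satisfy*
$$1+b\ge\varepsilon,\qquad\alpha b^2\nu(Z,Z)\le1-\varepsilon,\qquad\alpha b\beta\,\nu(Z,U)\ge1+\varepsilon.\tag{5}$$
*Let $(t,x)$ minimize $x^\top H_tx$ over $t\le m$ and $\|x\|=1$. Then w.h.p.*
$$\|U^{*\top}\mathrm{diag}(x)Z\|_F\ge c(K,L,\varepsilon)>0.$$

### 4.2 Completion from One Correlated Vector

**Theorem 5.** *Suppose Assumptions 1 and 2 hold. Let $a_1,\dots,a_p$ be fixed unit vectors with $\max_l\|U^{*\top}a_l\|\ge c_1>0$. If $C(1+\sigma^2)d\log^5d\le n\le d^3$, then w.h.p. Algorithm 1 attains the error bound of Theorem 1. The constants depend on $K$, $p$ and $c_1$.*

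# Appendices

## A Derivation of $\nu$ for Random Factors

We prove Proposition 1. The map $\Psi$ fails to be injective exactly when its maximal minors vanish, and these minors are homogeneous polynomials in $\mathcal C$. For $r\le r_2$, the core with $\mathcal C_1(e_l)=e_le_1^\top/\sqrt r$ has $\Psi(X)=(X\oplus0)/r$. Hence some minor is a nonzero polynomial, and $\Psi$ is injective for almost every core.

Write $U=\widetilde U(\widetilde U^\top\widetilde U/d)^{-1/2}$ with $\widetilde U$ standard Gaussian, and do the same for the other factors. Since $\widetilde U^\top\widetilde U/d\to I$, the law of large numbers gives the row condition for large $K$. It also gives, uniformly over symmetric $X$ of unit norm,
$$\frac1d\sum_i(u_i^\top Xu_i)^2\to2\|X\|_F^2+(\mathrm{tr}X)^2 .$$
The maximum of the right side is $r+2$. Finally, $\langle X,G_j\rangle=v_j^\top\Psi(X)v_j$. The limit of $d^{-1}\sum_j\langle X,G_j\rangle^2$ is therefore at least $2\|\Psi(X)\|_F^2$, which gives Assumption 2. ∎

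## B Proofs

Lemmas 1 and 2 and the standard inequalities (F1)–(F3) are stated in Appendix C. Throughout, $\mathcal S=d^{-3/2}\mathcal T^*$, and
$$\eta_1=C(1+\sigma)\sqrt{d/n}\,\log^{5/2}d,\qquad\eta_2=C(1+\sigma)^2\sqrt{d/n}\,\log^4d$$
are the error levels in Lemma 1.

### B.1 Proof of Theorem 3

By Lemma 1, w.h.p. $\widehat E=\mathsf{Con}_3^{\rm sq}(\mathbf 1/\sqrt d)$ is within $\eta_2$ of the matrix $E_{ij}=(u_i^\top G_ju_i+s_0)/d$, where $s_0$ is a scalar.

Let $X$ be symmetric with $\|X\|_F\le1$. By Assumption 2, there is $f\in\mathbb R^d$ with $\|f\|\le\sqrt K$ and $d^{-1/2}\sum_jf_jG_j=X$. Then $Ef$ equals $d^{-1/2}(u_i^\top Xu_i)_i$ plus a multiple of $\mathbf 1$. Since $\widehat Ef\in\mathbb L$, the vector $d^{-1/2}(u_i^\top Xu_i)_i$ is within $\sqrt K\eta_2$ of $\mathbb L$.

Apply this to each matrix entry of the array $\Lambda^*=(u_iu_i^\top)_i$. Its projection onto the linear space in step 2 is within $r\sqrt K\eta_2\le\eta$ of $\Lambda^*$ and has norm at most $|\Lambda^*|\le2K$. Some net point $\Lambda$ therefore has $|\Lambda-\Lambda^*|\le2\eta$.

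Compare the minimizer $z_i$ with the feasible vector $u_i\mathbb 1\{\|u_i\|\le1/\eta\}$. The triangle inequality gives
$$\|z_iz_i^\top-u_iu_i^\top\|_F\le2\|\Lambda_i-u_iu_i^\top\|_F+\|u_i\|^2\mathbb 1\{\|u_i\|>1/\eta\}.$$
The last term is at most $\eta\|u_i\|^3$, and the sixth moments of the rows are bounded. Hence $|(z_iz_i^\top)_i-\Lambda^*|\le C\eta$.

In particular, $Z^\top Z/d=I+O(\eta)$ and $d^{-1}\sum_i\|z_i\|^4\le C$. The normalization in step 3 changes each $z_iz_i^\top$ by $O(\eta\|z_i\|^2)$, and all three conclusions follow. ∎

### B.2 Proof of Theorem 4

Constants in this proof may depend on $L$. Since $\nu(Z,Z)\ge1$, condition (5) implies that $b$ and $\vartheta=b/(1+b)$ are bounded and that $1-\vartheta\ge c$. Define
$$\Gamma_t=\frac{\mathrm{diag}(g_t)Z}{\sqrt d},\qquad \mathcal D(X)=\mathrm{diag}(z_i^\top Xz_i),$$
$$\tau(R)=\frac1d\sum_iR_{ii}z_iz_i^\top,\qquad F(\tau)=\vartheta(I-\vartheta\tau)^{-1}.$$
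Then $\tau(I)=I$, $F(I)=bI$, and
$$H_t=I+\frac td\mathcal D(bI)-\vartheta\sum_{l\le t}\Gamma_l\Gamma_l^\top .$$

Choose $c_0>0$ so that $I-\vartheta\tau\succeq cI$ on the convex set $\mathbb B=\{0\preceq\tau\preceq(1+c_0)I\}$. On $\mathbb B$, the map $F$ and its first two derivatives are bounded. Its derivative in the direction $X$ is $FXF$, so $F$ is increasing for the order $\preceq$, whatever the sign of $b$. Call a $d\times d$ matrix $R$ *regular* if
$$R\succ0,\qquad\|R\|_F^2\le d^{6/5},\qquad\tau(R)\in\mathbb B.$$

Realize the side matrix as $M_s=(I+(\sqrt{1+\beta}-1)P)M^0$ with $M^0$ standard Gaussian. Let $H_t^0$ be the matrix (4) built from $M^0$. We show that for some constant $\lambda>0$, w.h.p.
$$\min_{t\le m}\lambda_{\min}(H_t^0)\ge\lambda\qquad\text{and}\qquad\min_{t\le m}\lambda_{\min}(H_t)<\lambda/2.\tag{6}$$

**Step 1: pure noise produces no small eigenvalue.** In this step the $\Gamma_t$ are built from $M^0$. The map $\mathcal K=\tau\circ\mathcal D$ preserves positive semidefiniteness. Its operator norm with respect to $\|\cdot\|_F$ is $\nu(Z,Z)$. By (5), the series $X=\sum_{j\ge0}(\alpha b^2\mathcal K)^j(I)$ converges, and
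$$I\preceq X\preceq CI,\qquad\alpha b^2\mathcal K(X)=X-I.$$
For a small constant $h>0$, put
$$A_0=(1-2h^2)I-h\mathcal D(X),\qquad\bar\tau=\tau(A_0^{-1})+h^2I,\qquad\Phi=bI+\frac h\alpha X .$$
We have $\bar\tau=I+h\mathcal K(X)+O(h^2)$, and so $F(\bar\tau)=bI+\frac h\alpha(X-I)+O(h^2)$. Fix $h$ small enough that $A_0\succeq I/2$, $\bar\tau\in\mathbb B$ and $F(\bar\tau)\preceq\Phi$. Define
$$A_t=A_0+\frac td\mathcal D(\Phi)-\vartheta\sum_{l\le t}\Gamma_l\Gamma_l^\top=H_t^0-2h^2I-h\Big(1-\frac tm\Big)\mathcal D(X).\tag{7}$$

We construct shifts $0=\rho_0\le\rho_1\le\cdots$ and resolvents $R_t=(A_t+\rho_tI)^{-1}$ recursively. Suppose $A_{t+1}+\rho_tI\succ0$, and call its inverse $R_t^+$. Let $\rho_{t+1}$ be the least $\rho\ge\rho_t$ with $\|(A_{t+1}+\rho I)^{-1}\|_F^2\le d^{6/5}$. The derivative of $\mathrm{tr}(A_{t+1}+\rho I)^{-1}$ in $\rho$ is $-\|(A_{t+1}+\rho I)^{-1}\|_F^2$. Consequently
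$$R_{t+1}\preceq R_t^+,\qquad\mathrm{tr}R_{t+1}\le\mathrm{tr}R_t^+-d^{6/5}(\rho_{t+1}-\rho_t).\tag{8}$$

Let $t_*$ be the first time at which $R_t$ is undefined or $\tau(R_t)\not\preceq\bar\tau$, with $t_*=m$ if there is none. For $t<t_*$ the matrix $R_t$ is regular. Its drift in Lemma 2, with $\Sigma=I$, is
$$\bar\Delta_t=\frac1dR_t\,\mathcal D\big(F(\tau(R_t))-\Phi\big)R_t\preceq0 .$$
By Lemma 2 and (8), w.h.p. $R_{t_*}$ is defined and $\tau(R_{t_*})\preceq\tau(R_0)+o(1)I\preceq\bar\tau$. Hence $t_*=m$.

Now apply Lemma 2 with $Q=I/d$. Together with (8), it gives
$$0<\frac1d\mathrm{tr}R_m\le\frac1d\mathrm{tr}R_0+o(1)-d^{1/5}\rho_m .$$
Thus $\rho_m=O(d^{-1/5})$. Since $A_t\succ-\rho_mI$ for all $t\le m$, equation (7) gives the first half of (6) with $\lambda=h^2$.

**Step 2: the signal forces a small eigenvalue.** Now let $R_t=H_t^{-1}$ and $\delta_t=\|\tau(R_t)-I\|$. Let $t_*$ be the first time at which $\lambda_{\min}(H_t)<\lambda/2$ or $\delta_t>c_0$, with $t_*=m$ if there is none. For $t<t_*$ we have $\|R_t\|\le2/\lambda$, and $R_t$ is regular.

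Apply Lemma 2 with $\Phi=bI$ and $\Sigma=I+\beta P$, so that $R_t^+=R_{t+1}$. Writing $F_t=F(\tau(R_t))$, the drift is
$$\bar\Delta_t=\frac1dR_t\Big(\mathcal D(F_t-bI)+\beta P\odot(ZF_tZ^\top)\Big)R_t .$$
Let $N=P\odot(ZZ^\top)$. This matrix is positive semidefinite, has rank at most $r^2$, and has norm $\nu(Z,U)\le L^2$. For symmetric $Y$, the Schur product theorem gives $\|P\odot(ZYZ^\top)\|\le\|Y\|\|N\|$. Since $\|F_t-bI\|\le C\delta_t$, we obtain, in operator norm,
$$\bar\Delta_t=\frac{b\beta}dR_tNR_t+O(\delta_t/d).\tag{9}$$

The matrix $R_tNR_t$ has bounded rank and norm, so $\tau(R_tNR_t)=O(1/d)$. Also $\|\tau(Y)\|\le\|Y\|$ for symmetric $Y$. Lemma 2 therefore yields
$$\delta_t\le\frac Cd\sum_{l<t}\delta_l+o(1)\qquad(t\le t_*).$$
By the discrete Grönwall inequality, $\max_{t\le t_*}\delta_t=o(1)$ w.h.p.

Let $\phi$ be a unit top eigenvector of $N$, and apply Lemma 2 also with $Q=\phi\phi^\top$. On the resulting high-probability event, suppose that $\lambda_{\min}(H_t)\ge\lambda/2$ for every $t\le m$. Then $t_*=m$. Put $p_t=\phi^\top R_t\phi\le2/\lambda$ and $\gamma=b\beta\,\nu(Z,U)>0$. Since $N\succeq\nu(Z,U)\phi\phi^\top$, equation (9) gives
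$$p_t\ge q_t:=1-\zeta+\frac\gamma d\sum_{l<t}p_l^2\qquad(t\le m)$$
for some $\zeta=o(1)$. We have $q_t\ge1/2$ and $q_{t+1}-q_t=O(1/d)$. Therefore
$$\frac1{q_t}-\frac1{q_{t+1}}=\frac\gamma d\cdot\frac{p_t^2}{q_tq_{t+1}}\ge\frac\gamma d\cdot\frac{q_t}{q_{t+1}}\ge\frac\gamma d\Big(1-\frac Cd\Big).$$
Summing over $t<m$ gives $1/(1-\zeta)\ge\alpha\gamma(1-C/d)$. For large $d$ this contradicts the bound $\alpha\gamma\ge1+\varepsilon$ in (5). This proves the second half of (6).

**Step 3: the minimizer is correlated with $U^*$.** Let $(t,x)$ be the minimizer and $Y=\mathrm{diag}(x)Z$, so that $\|Y\|_F\le L$. Let $M^0_{\le t}$ consist of the first $t$ columns of $M^0$. Since $\Gamma_l^\top x=Y^\top g_l/\sqrt d$, (6) gives
$$\frac\lambda2\le x^\top(H_t^0-H_t)x=\frac\vartheta d\Big(\big\|M_{\le t}^{0\top}\big(Y+(\sqrt{1+\beta}-1)PY\big)\big\|_F^2-\big\|M_{\le t}^{0\top}Y\big\|_F^2\Big).$$
W.h.p. $\|M^0\|\le C\sqrt d$, so the right side is at most $C\|PY\|_F$. Hence $\|U^{*\top}Y\|_F\ge c$. ∎

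### B.3 Proof of Theorem 5

For $x,x'\in\mathbb R^r$, put $X=xx'^\top+x'x^\top$. Then $\|X\|_F^2\ge2\|x\|^2\|x'\|^2$ and $\langle X,G_j\rangle=2v_j^\top\mathcal C_1(x')\mathcal C_1(x)^\top v_j$. Assumption 2 and the fourth moment bound on the $v_j$ give
$$\|\mathcal C_1(x')\mathcal C_1(x)^\top\|\ge(8K^3)^{-1/2}\|x\|\|x'\|.\tag{10}$$

Algorithm 1 computes a bounded number of contractions, each with a vector independent of the batch in use. By Lemma 1, w.h.p. all of them have Frobenius error at most $\eta_1$. The sample size condition makes $\eta_1$ smaller than any required constant.

Choose $a$ in the list such that $x=U^{*\top}a$ has norm at least $c_1$. Let $\widehat M=\mathsf{Con}_1(a)$ and $\Pi=\sum_lf_lf_l^\top$. Then $\widehat M\Pi=\widehat M$ and $\|\widehat M\|\le2$. The matrix $B=[\mathcal S_3(f_1),\dots,\mathcal S_3(f_q)]$ has its columns in the span of $U^*$. For every unit $x'\in\mathbb R^r$,
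$$\|(U^*x')^\top B\|=\|\mathcal S_1(U^*x')\Pi\|_F\ge\tfrac12\|\mathcal S_1(U^*x')\widehat M^\top\|\ge\tfrac12\big(\|\mathcal C_1(x')\mathcal C_1(x)^\top\|-\eta_1\big)\ge c,$$
by (10). So $B$ has rank $r$, and its $r$-th singular value is at least $c$.

Let $\widehat B$ be the matrix in step 2 and $\widehat P=\sum_l\hat a_l\hat a_l^\top$. Then $\|(I-\widehat P)B\|\le2\|\widehat B-B\|\le C\eta_1$, and hence $\|(I-\widehat P)U^*\|\le C\eta_1$. Finally, $\sum_l\hat a_l\otimes\mathcal S_1(\hat a_l)=\mathcal S\times_1\widehat P$, so
$$\|d^{-3/2}\widehat{\mathcal T}-\mathcal S\|_F\le\sqrt r\,\eta_1+\|\mathcal S\times_1(I-\widehat P)\|_F\le C\eta_1.\qquad∎$$

### B.4 Proof of Theorem 1

Condition on batch 1, and take the candidate $Z$ provided by Theorem 3. It is independent of $M_s$. By (2) and the Cauchy–Schwarz inequality, both $\nu(Z,Z)$ and $\nu(Z,U)$ equal $\nu+O(\eta)$. For small $\eta$, the number $b$ in Algorithm 3 thus satisfies
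$$\alpha b^2\nu(Z,Z)=\frac1{1+\varepsilon/2},\qquad\alpha b\beta\,\nu(Z,U)\ge(1-C\eta)\sqrt{\frac{1+\varepsilon}{1+\varepsilon/2}},\qquad 0<\frac b\beta\le\frac1{\sqrt{1+\varepsilon/2}}.$$
Since $\beta\ge-1$, we can fix $\eta=\eta(K,\varepsilon)$ so that (5) holds with $\varepsilon/10$ in place of $\varepsilon$.

Apply Theorem 4 with $L=2/\eta$. The columns of $\mathrm{diag}(x)Z$ have norm at most $L$, so w.h.p. the list contains a unit vector $a$ with $\|U^{*\top}a\|\ge c$. The list has bounded size and is independent of batches 2–4. Theorem 5 completes the proof. ∎

### B.5 Proof of Theorem 2

Let $\varsigma$ denote the $3d$ signs, and let $\chi_\varsigma(\omega)$ be the product of the three signs at $\omega$. Given $\varsigma$, the likelihood ratio of one observation with respect to $\mathbb Q$ is
$$1+\chi_\varsigma(\omega)h(\omega,y),\qquad h(\omega,y)=\tanh(y\mathcal T_\omega^0/\sigma^2).$$
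We have $\mathbb E_{\mathbb Q}[h\mid\omega]=0$. With $\theta_\omega=\mathcal T^0_\omega/\sigma$, we also have
$$\pi_\omega:=\mathbb E_{\mathbb Q}[h^2\mid\omega]\le\min\{1,\theta_\omega^2+\theta_\omega^4\}\le\min\{1,2\theta_\omega^2\}.$$

Let $D'=\varepsilon m/4$, and let $(\mathrm{He}_\mu)$ be the orthonormal Hermite polynomials in the entries of $M_s$. For $f\in\mathcal F_D$, we have $\mathbb E_{\mathbb P}[f\mid\varsigma]=\mathbb E_{\mathbb Q}[fA_\varsigma B_\varsigma]$, where
$$A_\varsigma=\sum_{I\subset[n],\,|I|\le D}\ \prod_{\ell\in I}\chi_\varsigma(\omega_\ell)h(\omega_\ell,y_\ell),\qquad B_\varsigma=\sum_{|\mu|\le D'}\mathbb E_{\mathbb P}[\mathrm{He}_\mu\mid\varsigma]\,\mathrm{He}_\mu .$$
Apply the Cauchy–Schwarz inequality to $f-\mathbb E_{\mathbb Q}f$. It then suffices to bound
$$\|\mathbb E_\varsigma A_\varsigma B_\varsigma\|_{L^2(\mathbb Q)}^2=\mathbb E_{\varsigma,\varsigma'}\big[\langle A_\varsigma,A_{\varsigma'}\rangle\langle B_\varsigma,B_{\varsigma'}\rangle\big],\tag{11}$$
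where $\varsigma'$ is an independent copy of $\varsigma$. The coordinatewise products of $\varsigma$ and $\varsigma'$ are independent uniform signs, which we denote by $s_i,s'_j,s''_k$. We bound (11) by Hölder's inequality with exponents $q=1+4/\varepsilon$ and $p=1+\varepsilon/4$.

*The tensor factor.* By orthogonality,
$$\langle A_\varsigma,A_{\varsigma'}\rangle=\sum_{l\le D}\binom nl\varrho^l,\qquad\varrho=d^{-3}\sum_{i,j,k}\pi_{ijk}s_is'_js''_k .$$
Assumption 1 gives $d^{-3}\sum_\omega(\mathcal T^0_\omega)^4\le C$, so $\|\varrho\|_{L^2}\le Cd^{-3/2}/(1+\sigma^2)$. By (F3) and the bound $\binom nl\le(en/l)^l$,
$$\big\|\langle A_\varsigma,A_{\varsigma'}\rangle\big\|_{L^q}\le1+\sum_{1\le l\le D}\big(eq^{3/2}\sqrt l\,n\|\varrho\|_{L^2}\big)^l\le2,$$
provided the constant $c$ in the sample size is small.

*The matrix factor.* For $g\sim N(0,I+S)$, we have $\mathbb E e^{\langle t,g\rangle-\|t\|^2/2}=e^{t^\top St/2}$. Hence the Hermite moments of odd degree vanish, and those of degree $2l$ are homogeneous polynomials of degree $l$ in $S$. This holds even when $I+S$ is singular.

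For $\|S\|,\|S'\|<1$, a Gaussian integral shows that the likelihood ratios of $m$ samples have inner product $\det(I-SS')^{-m/2}$. Comparing homogeneous parts gives, for every $\beta\ge-1$,
$$\langle B_\varsigma,B_{\varsigma'}\rangle=\sum_{l\le D'/2}[x^l]\det(I-x\beta^2\Omega^2)^{-m/2},\qquad\Omega=\frac1d\sum_is_iu_iu_i^\top .$$
Here $[x^l]$ extracts a power series coefficient. The series equals $\exp\big(\frac m2\sum_{k\ge1}(x\beta^2)^k\,\mathrm{tr}\,\Omega^{2k}/k\big)$, and $\mathrm{tr}\,\Omega^{2k}\le\|\Omega\|_F^{2k}$. Its coefficients are therefore nonnegative and at most those of $(1-x\beta^2\|\Omega\|_F^2)^{-m/2}$. The $l$-th of these is at most $((m/2+l)\beta^2\|\Omega\|_F^2)^l/l!$. Thus
$$0\le\langle B_\varsigma,B_{\varsigma'}\rangle\le\exp\big((m+D')\beta^2\|\Omega\|_F^2/2\big).\tag{12}$$

Let $X$ be a standard Gaussian $r\times r$ matrix. For $0\le\theta<d/\nu$, the inequality $\cosh t\le e^{t^2/2}$ and the definition of $\nu$ give
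$$\mathbb E e^{\theta\|\Omega\|_F^2/2}=\mathbb E e^{\sqrt\theta\langle X,\Omega\rangle}\le\mathbb E\exp\Big(\frac\theta{2d^2}\sum_i(u_i^\top Xu_i)^2\Big)\le\Big(1-\frac{\theta\nu}d\Big)^{-r^2/2}.\tag{13}$$
Take $\theta=p(m+D')\beta^2$. Then $\theta\nu/d\le(1+\varepsilon/4)^2(1-\varepsilon)\le1-\varepsilon/2$. So the matrix factor is bounded in $L^p$, and (11) is bounded.

*Unrestricted functions of $M_s$.* For $|\beta|<1$, take $B_\varsigma$ to be the full likelihood ratio. Since $\|\Omega\|\le1$, convexity gives
$$\det(I-\beta^2\Omega^2)^{-m/2}\le\exp\Big(\frac m2\|\Omega\|_F^2\log\frac1{1-\beta^2}\Big).$$
Use this in place of (12), and apply (13) as before.

*From completion to testing.* Clip each entry of $\widehat{\mathcal T}$ to $[-|\mathcal T_\omega^0|,|\mathcal T_\omega^0|]$. Under $\mathbb P$ this cannot increase the error, so w.h.p. $d^{-3}\langle\widehat{\mathcal T},\mathcal T^*\rangle\ge\varepsilon/2$.

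Average $y_\ell\widehat{\mathcal T}_{\omega_\ell}$ over the additional observations. Given the signs and the earlier data, this average has mean $d^{-3}\langle\widehat{\mathcal T},\mathcal T^*\rangle$ under $\mathbb P$ and mean zero under $\mathbb Q$. Its conditional variance is $O(1/d)$ under both. Comparing it with $\varepsilon/4$ gives the test. ∎

## C Technical Lemmas

We use three standard inequalities.

**(F1) Matrix Bernstein [21].** Let $X_1,\dots,X_n$ be i.i.d. $d\times d$ matrices with $\|X_1\|\le A$ and $\max\{\|\mathbb EX_1X_1^\top\|,\|\mathbb EX_1^\top X_1\|\}\le V$. With probability at least $1-d^{-10}$,
$$\Big\|\frac1n\sum_\ell X_\ell-\mathbb EX_1\Big\|\le C\Big(\sqrt{\frac{V\log d}n}+\frac{A\log d}n\Big).$$

**(F2) Hanson–Wright [24].** For $g\sim N(0,\Sigma)$, with probability at least $1-d^{-10}$,
$$|g^\top Ag-\mathrm{tr}(A\Sigma)|\le C\|\Sigma^{1/2}A\Sigma^{1/2}\|_F\log d.$$
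In particular, with this probability a nonnegative quadratic form is at most $C\log d$ times its mean. Its second moment is at most three times its squared mean.

**(F3) Bonami's inequality [18].** A polynomial $f$ of degree three in independent uniform signs satisfies $\|f\|_{L^q}\le q^{3/2}\|f\|_{L^2}$ for $q\ge2$.

**Lemma 1.** *Suppose Assumption 1 holds and $4d\le n\le d^3$. For a fixed unit vector $a$, with probability at least $1-d^{-9}$,*
$$\|\mathsf{Con}_j(a)-\mathcal S_j(a)\|_F\le\eta_1\quad(j=1,3),\qquad\|\mathsf{Con}_3^{\rm sq}(\mathbf 1/\sqrt d)-E\|_F\le\eta_2 .$$
*Here $E_{ij}=(u_i^\top G_ju_i+s_0)/d$ for a deterministic scalar $s_0$.*

*Proof.* Condition on the event that every $|\xi_\ell|\le10\sigma\sqrt{\log d}$, which fails with probability at most $2d^{-47}$. The noise variables remain i.i.d., with mean $O(\sigma d^{-25})$. Let $s_0$ be their second moment. On this event $|y_\ell|\le B_0:=C(1+\sigma)\log^{3/2}d$.

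Let $(\tilde y_\ell,B)$ be either $(y_\ell,B_0)$ or $(y_\ell^2,B_0^2)$, and put $\mathcal A_\omega=\mathbb E[\tilde y_\ell\mid\omega_\ell=\omega]$. We treat mode 1, since mode 3 is identical. The summand $X_\ell=d^{3/2}\tilde y_\ell\bar a_{i_\ell}e_{j_\ell}e_{k_\ell}^\top$ has mean $d^{-3/2}\mathcal A_1(\bar a)$. It satisfies (F1) with $A=B\sqrt{dn_0}$ and $V=B^2d$. The sampling error is thus at most $CB\sqrt{d/n}\,\log d$.

The vector $a-\bar a$ has $\ell_1$ norm at most $d/\sqrt{n_0}$, and each slice of $\mathcal A$ has norm at most $Bd$. Replacing $\bar a$ with $a$ therefore costs at most $B\sqrt{d/n_0}$.

Up to $O(Bd^{-25})$, the entries of $\mathcal A$ equal $\mathcal T^*_\omega$ in the first case and $(\mathcal T^*_\omega)^2+s_0$ in the second. Since $d^{-1}\sum_k(\mathcal T^*_{ijk})^2=u_i^\top G_ju_i$, the targets are $\mathcal S_j(a)$ and $E$. Both have rank at most $K^2+1$. After the truncated SVD, the Frobenius error is therefore at most a constant times the operator norm error before it. ∎

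The next lemma uses the notation of Appendix B.2.

**Lemma 2.** *Let $g_1,\dots,g_m$ be i.i.d. $N(0,\Sigma)$ with $\Sigma\in\{I,I+\beta P\}$, and let $t_*\le m$ be a stopping time. For $t<t_*$, let $R_t$ be a regular matrix determined by $g_1,\dots,g_t$. Fix a symmetric $\Phi$ with $\|\Phi\|\le C_0$, and a matrix $Q\succeq0$ with $\mathrm{tr}(QR_t^2)\le C_0d^{1/5}$ for $t<t_*$. Put*
$$R_t^+=\Big(R_t^{-1}+\frac1d\mathcal D(\Phi)-\vartheta\Gamma_{t+1}\Gamma_{t+1}^\top\Big)^{-1},$$
$$\bar\Delta_t=\frac1dR_t\Big(\Sigma\odot\big(ZF(\tau(R_t))Z^\top\big)-\mathcal D(\Phi)\Big)R_t .$$
*Then w.h.p. every $R_t^+$ with $t<t_*$ exists and is positive definite, and the matrices $\mathcal E_t=\sum_{l<t}(R_l^+-R_l-\bar\Delta_l)$ satisfy*
$$\max_{t\le t_*}\big(|\mathrm{tr}(Q\mathcal E_t)|+\|\tau(\mathcal E_t)\|\big)\le Cd^{-1/5}\log^2d .$$
*The constants may also depend on $L$ and $C_0$.*

*Proof.* Consider one step, conditionally on the past, and drop the time index. Put
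$$\Xi=[\Gamma,\ d^{-1/2}I_d],\qquad\Theta=\mathrm{diag}(\vartheta I_r,-\mathcal D(\Phi)),$$
$$J=\Xi^\top R\,\Xi,\qquad J_0=\mathrm{diag}(\tau(R),0).$$
The matrix to be inverted is $R^{-1}-\Xi\Theta\Xi^\top$, and $\|\Theta\|\le C$. By the Schur product theorem,
$$\mathbb E\Gamma\Gamma^\top=d^{-1}\,\Sigma\odot(ZZ^\top)\preceq(C/d)I.\tag{14}$$

We first compare the blocks of $J$ and $J_0$.

- Entry $(l,l')$ of $\Gamma^\top R\Gamma$ is $g^\top Ag$, where $A=d^{-1}\mathrm{diag}(Ze_l)R\,\mathrm{diag}(Ze_{l'})$. Here $\|A\|_F\le Cd^{-2/5}$, $\mathrm{tr}A=\tau(R)_{ll'}$ and $|\mathrm{tr}(AP)|\le Cd^{-2/5}$.
- By (14), the off-diagonal block satisfies $\mathbb E\|d^{-1/2}R\Gamma\|_F^2\le Cd^{-4/5}$.
- The last block satisfies $\|R/d\|\le d^{-2/5}$.

By (F2), with probability $1-O(d^{-10})$ we have $\|J-J_0\|\le\rho:=Cd^{-2/5}\log d$.

For $\theta\in[0,1]$, the matrix $I-\theta J_0\Theta$ has a bounded inverse, because $\theta\tau(R)\in\mathbb B$. The same then holds for $I-\theta J\Theta$. Thus $R^{-1}-\theta\,\Xi\Theta\Xi^\top$ is invertible for every $\theta\in[0,1]$, and by continuity it is positive definite. Woodbury's identity gives
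$$R^+-R=R\,\Xi\,\Theta(I-J\Theta)^{-1}\Xi^\top R .$$
The middle factor is within $C\rho$ of $\Theta(I-J_0\Theta)^{-1}=\mathrm{diag}(F(\tau(R)),-\mathcal D(\Phi))$. Define
$$\Delta=R\big(\Gamma F(\tau(R))\Gamma^\top-d^{-1}\mathcal D(\Phi)\big)R,\qquad\Upsilon=\|Q^{1/2}R\,\Xi\|_F^2 .$$
Then $\mathbb E\Delta=\bar\Delta$ and $|\mathrm{tr}(Q\Delta)|\le C\Upsilon$. On the event above,
$$|\mathrm{tr}\,Q(R^+-R-\Delta)|\le C\rho\Upsilon.$$
By (14), $\mathbb E\Upsilon\le C\,\mathrm{tr}(QR^2)/d\le Cd^{-4/5}$. By (F2), $\mathbb E\Upsilon^2\le Cd^{-8/5}$, and $\Upsilon\le Cd^{-4/5}\log d$ with probability $1-d^{-10}$.

Take a union bound over the at most $Kd$ steps. The terms $\mathrm{tr}\,Q(R_l^+-R_l-\Delta_l)$ contribute at most $Cd^{-1/5}\log^2d$ in total. The process $\sum_{l<t\wedge t_*}\mathrm{tr}\,Q(\Delta_l-\bar\Delta_l)$ is a martingale whose final variance is at most $Cd^{-3/5}$. By Doob's inequality, its modulus stays below $d^{-1/5}$ with probability $1-O(d^{-1/5})$. This proves the bound on $\mathrm{tr}(Q\mathcal E_t)$.

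Finally, $y^\top\tau(\mathcal E_t)y=\mathrm{tr}(Q_y\mathcal E_t)$ with $Q_y=\mathcal D(yy^\top)/d$. Regularity gives $\mathrm{tr}(Q_yR_t^2)\le L^2\|y\|^2d^{1/5}$. Applying the bound just proved to the finitely many vectors $y=e_l$ and $y=e_l+e_{l'}$ controls $\|\tau(\mathcal E_t)\|$. ∎
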